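# Limits of the Hard-Constraint Encoding of Correlated Disorder in Epidemic Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Braunstein, Budzynski and Mariani average over the correlated disorder of an epidemic by writing it as the unique solution of local hard constraints driven by independent variables. They propose the same device for any disorder that can be written in this way. We determine how far it reaches when the variables shared along an edge take a finite number $q$ of values. We consider Erdős–Rényi graphs of constant mean degree and bounded-degree configuration models, including random regular graphs. If the constraints have exactly one solution with probability tending to one, then with high probability that solution is, at every vertex, a fixed function of the ball of radius $(q-1)/2$. Such an encoding therefore carries no correlation at distance $q$ or more. For the Susceptible Infectious model with horizon $T$, we show that the smallest edge alphabet that encodes the infection times, given the seeds and the incoming delays at each vertex, has exactly $3T+1$ states. The hypothesis is sharp: finite range can fail when the solution is unique only with probability $1-\varepsilon$. The proof for configuration models combines graph surgery, a trace identity for short cycles and Ramsey's theorem.

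## I. INTRODUCTION

Belief Propagation (BP) is a standard tool for reconstructing an epidemic from partial observations [1, 2]. Predicting its performance on large random graphs requires an average over the true trajectory. The cavity method handles independent disorder, whereas the infection times of different individuals are correlated.

Braunstein, Budzynski and Mariani [3] overcome this by quenching only the seeds and the transmission delays. The true infection times become extra dynamical variables, subject to local hard constraints. These constraints have exactly one solution, so summing over the extra variables does not alter the measure. The same construction underlies the later study [4].

The conclusion of [3] proposes the method for any correlated disorder $\underline\tau$ for which some product of local factors

$$\prod_{i}\psi_i(\tau_i\mid \underline\tau_{\partial i},\underline s_{\partial i}) \tag{1}$$

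is non-zero at a single $\underline\tau$, once the independent variables $\underline s$ are fixed. Correlated priors have since received further attention [5], and it is natural to ask which of them have this form.

The class looks large. A local constraint only has to verify a configuration, and local verification can single out a global object, such as the solution of a sparse linear system. Moreover, the cavity method needs uniqueness only on typical graphs.

The closest results that we know make a stronger assumption. If the solution is unique on every infinite tree of bounded degree, compactness gives it a finite range, as it does for the inverse of a cellular automaton [6]. For one-dimensional automata, Czeizler and Kari [7] bound this range sharply and linearly in the number of states. Uniqueness on a finite random graph gives no direct control of the infinite tree, where boundary conditions may matter. A related question, for recursions on trees, is known as endogeny [8]. In *planted* ensembles, hard instances with a single solution are in fact expected [9].

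Here we show that with independent disorder and finite edge alphabets the class is as small as it could be. Uniqueness with high probability forces a finite range, at most half the number of edge states. The Susceptible Infectious (SI) model attains the refined form of this bound, and we find its smallest encoding exactly.

The main difficulty arises on random regular graphs, where rewiring two edges might change the solution everywhere. To exclude this, we superpose the solutions before and after several rewirings. The superposition satisfies every constraint except at a few defects, and each defect carries a charge in a finite abelian group. Ramsey's theorem provides rewirings whose charges cancel. The defects can then be cut out, which leaves a typical graph with two solutions.

Section II defines the constraints and the ensembles. Section III states the results and gives examples showing that the hypotheses are needed. The proofs of the theorems are in Appendices A–C.

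## II. ENSEMBLE STUDY OF LOCALLY CONSTRAINED DISORDER

### A. Local constraints

*a. Rules and solutions.* Let $\Sigma$ be a set of $q$ states with an involution $a\mapsto\bar a$, called conjugation. The state $\bar a$ is $a$ read from the other end of an edge. We write

$$q=q_0+2\kappa ,$$

where $q_0$ counts the self-conjugate states and $\kappa$ counts the pairs $\{a,\bar a\}$ with $a\ne\bar a$.

Each vertex has a *type* $\theta$, which records its degree $d_\theta$ and its independent disorder. Its half-edges, or *ports*, are numbered $1,\dots,d_\theta$. A *network* is a simple graph with types and port numbers. All trees below are networks.

A *rule* specifies a set $A_\theta\subseteq\Sigma^{d_\theta}$ of allowed tuples for each type. A *solution* assigns a state to each port so that every vertex carries an allowed tuple and the two ports of every edge carry conjugate states. A *sub-rule* is obtained by shrinking the sets $A_\theta$.

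Every system (1) with finitely valued $\tau_i$ and $s_i$ is a rule, with edge state $(\tau_i,s_i,\tau_j,s_j)$. Disorder that enters only the factor of its own vertex may have any law, because $\Sigma^d$ has finitely many subsets.

*b. The SI model.* Each vertex is a seed with probability $\gamma\in(0,1)$. The delays $s_{ji}\geq1$ are independent and geometric with parameter $\lambda\in(0,1]$. For a horizon $T\ge1$, the infection times are $\tau_i=0$ at the seeds and

$$\tau_i=\min\Big(T+1,\ \min_{j\in\partial i}(\tau_j+s_{ji})\Big) \tag{2}$$

elsewhere. As in [3], the type of $i$ records whether it is a seed and the delays on its incoming edges, which we truncate at $T+1$. It may also record further finitely valued variables private to $i$.

### B. Graph ensembles

We consider two ensembles.

1. **Configuration model (CM).** There are finitely many types, with probabilities $\pi_\theta>0$, degrees $d_\theta\ge1$ and maximum degree $\Delta\ge2$. We draw $N$ independent types and match the ports uniformly, conditioning on an even number of ports and on a simple graph. This covers the random regular and truncated fat-tailed ensembles of [3].

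2. **Erdős–Rényi (ER).** The graph is $G(N,\bar d/N)$ with $\bar d>0$ fixed, and ports are numbered at random. Independently, each vertex of degree $d$ draws its type from a fixed finitely supported law depending on $d$.

Only types of positive probability are considered.

A rule is **unambiguous** if the probability that the random network has exactly one solution tends to one along some sequence $N\to\infty$. "With high probability" (w.h.p.) refers to that sequence. Nothing is assumed about atypical networks, infinite trees, or assignments that violate a few constraints.

## III. RESULTS

### A. Results under exact uniqueness

**Theorem 1.** *In either ensemble, every unambiguous rule has a sub-rule with the following properties.*

1. *It has exactly one solution on every network, finite or infinite.*
2. *In that solution, the tuple at a vertex is a function of the ball of radius $\kappa$ around it. Moreover $\kappa\le(q-1)/2$.*

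*In particular, w.h.p. this local function gives the solution of the original rule at every vertex.*

*a. Which disorder can be encoded.* In the configuration model the converse also holds. Given a local function of radius $R$ on trees, let the edge state list the first $R$ generations of the universal cover on both sides of the edge. Each vertex checks that its lists are consistent, and induction on the generations shows that there is exactly one solution. Unambiguous rules therefore produce exactly the finite-range functions of the independent variables.

*b. Correlations.* Given the contact graph, the types and port numberings of different vertices are independent. The solution in Theorem 1 is therefore independent on any two sets of vertices at distance greater than $2\kappa$, and in particular at distance $q$ or more.

As an example, consider the Ising prior of [5] on a random regular graph, with a small coupling $J\neq0$. Its correlation at distance $r$ tends to $(\tanh J)^r\ne0$. No unambiguous rule reproduces this two-point function, whatever its finite alphabet.

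*c. The smallest encoding of an epidemic.* Say that a rule *encodes* the SI model if it is unambiguous and, w.h.p., a fixed function of the type and the tuple at $i$ equals $\tau_i$ for every $i$.

**Theorem 2.** *In either ensemble, every rule that encodes the SI model with horizon $T$ has $\kappa\ge T$ and $q_0\ge T+1$. Hence*

$$q\ge 3T+1 .$$

*Some rule attains all three bounds.*

The time $\tau_i$ depends on the seeds at distance $T$, so the optimal rule also shows that the radius $\kappa$ in Theorem 1 cannot be lowered.

For comparison, the planted edge variable $(\tau_i,\tau_j)$ of [3] has $(T+2)^2$ values. The optimal rule records a time and a three-valued sign, a pairing suggested by the message compression in Appendix A of [3]. The lower bound concerns the edge variables of the graphical model. It does not restrict how a BP message is stored.

### B. Departing from exact uniqueness

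**Proposition 3.** *Fix $d\ge3$ and $\varepsilon>0$. On the random $d$-regular graph, each of the following exists and has exactly one solution with probability at least $1-\varepsilon$ for large $N$:*

1. *a rule with $q=4$ whose solution has no finite range;*
2. *a rule for variables $\tau_i$ in a finite field such that, when the solution is unique, $\tau_i$ is uniform given the graph and the disorder within distance $r$ of $i$, whenever the ball of radius $r+1$ is a tree.*

*Proof.* (1) Take an epidemic in which individuals are infectious for one step. Each port is open to incoming infection with probability $\lambda$. The edge state is $(m_{i\to j},m_{j\to i})\in\{0,1\}^2$. We require that $m_{i\to j}=1$ exactly when $i$ is a seed or receives a $1$ through an open port from a neighbour other than $j$.

If there is no directed open cycle, these equations are acyclic and have exactly one solution. For small $\lambda$, the expected number of such cycles is $O(\sum_{\ell\ge3}((d-1)\lambda)^\ell)=O(\lambda^3)$. Yet a seed at any given distance changes $m_{i\to j}$ with positive probability.

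(2) Let $p$ be an odd prime not dividing $d$. Take $s_i$ uniform in $\mathbb F_p$ and impose $\sum_{j\in\partial i}\tau_j=s_i$. Huang [10, Theorem 1.2] proves that the adjacency matrix of the $d$-regular pairing model is singular over $\mathbb F_p$ with probability at most $(1+o(1))/(p-1)$. Conditioning on simplicity costs a factor depending only on $d$, so a large $p$ gives uniqueness with probability at least $1-\varepsilon$.

When the matrix is invertible, $\underline\tau$ is uniform on $\mathbb F_p^N$. Working outwards in a tree-like ball, we can build a vector that equals $1$ at $i$ and has zero neighbour sums at all vertices within distance $r$. Adding its multiples to $\underline\tau$ shifts $\tau_i$ and leaves the disorder at those vertices unchanged. ∎

Finiteness of the shared variables is also needed. If neighbours may compare independent uniform real numbers $s_i$, the greedy independent set $\tau_i=\prod_{j\in\partial i:\,s_j<s_i}(1-\tau_j)$ is unique on every finite graph and has unbounded range.

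## IV. CONCLUSION

On the graph ensembles of [3], and with finite edge alphabets, the hard-constraint encoding handles only disorder of finite range. The alphabet must grow at least linearly with the range, and for the SI model its optimal size is $3T+1$. Correlations of unbounded range require an infinite alphabet, a weaker notion of uniqueness, or another form of the cavity method, such as conditioning messages on the planted value as in [5].

These results concern the planted part of the model and do not address replica symmetry of the posterior. We leave open what happens when solutions are only required to agree outside $o(N)$ vertices.

## References

[1] F. Altarelli, A. Braunstein, L. Dall'Asta, A. Lage-Castellanos and R. Zecchina, Phys. Rev. Lett. **112**, 118701 (2014).

[2] D. Ghio, A. L. M. Aragon, I. Biazzo and L. Zdeborová, Phys. Rev. E **108**, 044308 (2023).

[3] A. Braunstein, L. Budzynski and M. Mariani, *Statistical mechanics of inference in epidemic spreading*, Phys. Rev. E **108**, 064302 (2023).

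[4] A. Braunstein, L. Budzynski, M. Mariani and F. Ricci-Tersenghi, arXiv:2502.13249 (2025).

[5] A. V. Dell'Abate and L. Budzynski, arXiv:2608.02373 (2026).

[6] G. A. Hedlund, Math. Systems Theory **3**, 320 (1969).

[7] E. Czeizler and J. Kari, *A tight linear bound on the synchronization delay of bijective automata*, Theor. Comput. Sci. **380**, 23 (2007).

[8] D. J. Aldous and A. Bandyopadhyay, Ann. Appl. Probab. **15**, 1047 (2005).

[9] L. Zdeborová and F. Krzakala, *Quiet planting in the locked constraint satisfaction problems*, arXiv:0902.4185.

[10] J. Huang, *Invertibility of adjacency matrices for random d-regular graphs*, Duke Math. J. **170** (2021); arXiv:1807.06465.

[11] N. C. Wormald, *Models of random regular graphs*, in Surveys in Combinatorics (Cambridge University Press, 1999).

[12] A. Coja-Oghlan, T. Kapetanopoulos and N. Müller, *The replica symmetric phase of random constraint satisfaction problems*, arXiv:1802.09311.

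[13] Y.-J. Chang and S. Pettie, SIAM J. Comput. **48**, 33 (2019).

[14] R. L. Graham, B. L. Rothschild and J. H. Spencer, *Ramsey Theory*, 2nd ed. (Wiley, 1990).

[15] P. Erdős and A. Rényi, Publ. Math. Inst. Hungar. Acad. Sci. **5**, 17 (1960).

[16] H. Radjavi and P. Rosenthal, *Simultaneous Triangularization* (Springer, 2000).

## Appendix A: Finite range in the configuration model

Call a rule *rigid* if it has exactly one solution on every tree, finite or infinite, and the state of each port is determined by a ball of some fixed radius.

**Proposition A.** *In the configuration model, every unambiguous rule has a rigid sub-rule.*

Switchings are a standard tool for random graphs [11]. The link between short cycles and traces comes from small subgraph conditioning [11, 12]. Pumping arguments for local constraints on trees appear in [13].

Throughout, $\bar d=\sum_\theta\pi_\theta d_\theta$, and $D$ is the total number of ports. We write $\mathrm{sol}(G)$ for the solution of $G$ when it is unique.

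### 1. Surgery

*a. Samples.* A *switching* is a pair of ports. Performing it exchanges their partners, so performing it twice changes nothing. A random switching consists of two independent uniform ports.

Fix $k\ge0$. A *$k$-sample* is the random network $G$ together with $k$ independent random switchings. The edges containing their ports are *marked*, and so are the endpoints of these edges. Let $G'$ be the result of performing all $k$ switchings. The sample is *good* if the $2k$ marked edges are distinct, $G'$ is simple, and $G$ and $G'$ each have exactly one solution.

Outside an event of vanishing probability, performing the switchings is a probability-preserving involution on samples. So $G'$, with the same switchings, is again a $k$-sample up to $o(1)$ in total variation. In particular, samples are good w.h.p.

On a good sample put $\sigma=(\mathrm{sol}(G),\mathrm{sol}(G'))$. Its states lie in $\Sigma^2$, where conjugation and allowed tuples are defined coordinatewise. It satisfies all constraints of $G$, except possibly on the marked edges.

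*b. Shapes.* A *shape* $S$ is a finite disjoint union of three kinds of component: typed trees, typed simple unicyclic graphs, and *bare edges*. Some ports may be unmatched; these are the *legs*, and they are numbered. A bare edge has two legs and no vertex. A *forest* is a shape without cycles.

Let $v(S)$ be the number of vertices. Let $e(S)$ be the number of edges between them, minus the number of bare edges. Put

$$w(S)=N^{v(S)}(\bar dN)^{-e(S)}\prod_{i\in S}\pi_{\theta_i}.$$

A *copy* of $S$ is an embedding in $G$ that preserves types and port numbers, with bare edges sent to oriented edges. Deleting it must leave a *remainder* $\Gamma$ with one free port for each leg. We require the free ports to lie on distinct vertices that are pairwise non-adjacent in $\Gamma$. We also require that neither these vertices nor those of the copy are marked.

Let $Y_S$ count the copies. By the usual subgraph counts for bounded degrees [11], $Y_S/w(S)$ has bounded moments of every order. If $S$ is a forest, it tends to $1$ in probability.

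Suppose that $S$ and $S'$ have the same numbers of vertices and of legs. Replacing one by the other is a bijection between samples with a chosen copy of $S$ and samples with a chosen copy of $S'$. The probability of a sample is proportional to

$$\frac{D^{-2k}}{(D-1)!!}\prod_i\pi_{\theta_i},$$

and the replacement changes $D$ by $2e(S')-2e(S)$. When $|D-\bar dN|\le N^{2/3}$, the two samples therefore have probabilities in the ratio $(1+o(1))\,w(S)/w(S')$. Other values of $D$ contribute negligibly, by the moment bounds. Hence, uniformly over functions $0\le\Psi\le1$ of the remainder,

$$\frac{1}{w(S)}\,\mathbb E\sum_{\text{copies of }S}\Psi(\Gamma)=\frac{1}{w(S')}\,\mathbb E\sum_{\text{copies of }S'}\Psi(\Gamma)+o(1). \tag{A1}$$

Take $\Psi$ to be the indicator that $\Gamma\cup S'$ is not good. The right side then vanishes in the limit, which gives

$$\mathbb E\,\#\{\text{copies of }S:\ \Gamma\cup S'\text{ is not good}\}=o(w(S)). \tag{A2}$$

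*c. Patterns.* A *pattern* $H$ is a shape with states in $\Sigma^2$ that satisfy all its vertex and edge constraints. The two legs of a bare edge carry conjugate states. A *star* is a pattern consisting of one vertex.

A copy *carries* $H$ if $\sigma$ agrees with $H$ on its vertices and the free ports are conjugate to the legs. Let $X_H$ count such copies on good samples, and set $X_H=0$ on other samples.

Every sequence of sizes has a subsequence along which the countable family $(X_H/w(H))_H$ converges in law, with its moments, to a family $(\Phi_H)_H$. By Skorokhod's theorem we may couple the samples so that the convergence is almost sure. Lemmas A1–A3 refer to such a subsequence.

If $F$ is a forest pattern, then $0\le\Phi_F\le1$. Also $\Phi_{H\cup F}=\Phi_H\Phi_F$, since only $o(w(F))$ copies of $F$ come near a given copy of $H$. Let $\mathcal F$ be the $\sigma$-field generated by the variables $\Phi_F$ of forests.

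**Lemma A1.** *If $H$ and $H'$ have the same number of vertices and the same multiset of leg states, then $\mathbb E[\Phi_H\mid\mathcal F]=\mathbb E[\Phi_{H'}\mid\mathcal F]$ almost surely.*

*Proof.* Let $S,S'$ be their shapes, with legs numbered so that the states match. Suppose that $\Gamma\cup S$ and $\Gamma\cup S'$ are both good. If the copy of $S$ carries $H$, then replacing $H$ by $H'$ gives solutions of the new network and of its switched version. By uniqueness, the copy of $S'$ carries $H'$. The converse holds in the same way.

Equations (A1) and (A2) now give $\mathbb E\Phi_H=\mathbb E\Phi_{H'}$. Applying this to $H\cup F$ and $H'\cup F$ gives $\mathbb E[\Phi_H\Phi_F]=\mathbb E[\Phi_{H'}\Phi_F]$ for every forest $F$. The $\Phi_F$ are bounded and closed under products, so these identities determine the conditional expectations. ∎

### 2. Bulk states

Let $\mu(a)=\mu(\bar a)$ be the value of $\Phi$ on the bare edge with state $a$. It is the limiting fraction of ports in state $a$. Let $\nu_\theta(\alpha)$ be the value of $\Phi$ on the star of type $\theta$ with tuple $\alpha$. Counting ports gives

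$$\mu(a)=\sum_\theta\frac{\pi_\theta}{\bar d}\sum_{i=1}^{d_\theta}\ \sum_{\alpha:\,\alpha_i=a}\nu_\theta(\alpha). \tag{A3}$$

The *bulk* is the random set $B=\{a:\mu(a)>0\}$. A star or bare edge is *positive* if its $\Phi$ is positive, in which case its states lie in $B$. For a pattern with legs in $B$, let $\mathrm{vec}(H)\in\mathbb Z^B\times\mathbb Z$ list the number of legs in each state and the number of vertices.

**Lemma A2.** *There is an integer $m\ge1$, depending on the rule but not on $k$, such that almost surely:*

1. *for every $y\in\mathbb Z^B\times\mathbb Z$ there are disjoint unions $F,F'$ of positive stars and positive bare edges with $my+\mathrm{vec}(F)=\mathrm{vec}(F')$;*
2. *every tree or unicyclic pattern with all legs in $B$ has all its states in $B$.*

*Proof.* **Step 1: weights.** Let $H$ have no bare edges. Adding one bare edge for each edge of $H$ gives a pattern with the same legs as the union of the stars of $H$. By Lemma A1, on the event that all states of $H$ lie in $B$,

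$$\mathbb E[\Phi_H\mid\mathcal F]=z(H):=\frac{\prod_{\text{vertices}}\nu_\theta(\alpha)}{\prod_{\text{edges}}\mu(a)}. \tag{A4}$$

Off this event set $z(H)=0$. Let $z(S)$ be the sum of $z(H)$ over the patterns of shape $S$.

A copy of a tree is determined by the image of one port, so $\Phi_H=0$ for a tree with a state outside $B$. Thus for trees $\Phi_H=z(H)$ and $z(S)=1$.

The same cutting into stars, used in (A1) with $\Psi=1$, gives $\mathbb EY_S/w(S)\to1$ for every shape. Hence

$$\sum_{H\text{ of shape }S}\mathbb E\,\Phi_H=1. \tag{A5}$$

Apply this to $n$ disjoint copies of a unicyclic shape $S$. It gives $\mathbb E[z(S)^n]\le1$ for all $n$, so $z(S)\le1$ almost surely.

**Step 2: traces.** Define a nonnegative matrix on $B$ and a number $b>0$ by

$$K(a,a')=\frac1{\mu(a)}\sum_\theta\frac{\pi_\theta}{\bar d}\sum_{i\ne j}\ \sum_{\alpha:\,\alpha_i=\bar a,\ \alpha_j=a'}\nu_\theta(\alpha),\qquad b=\sum_\theta\frac{\pi_\theta}{\bar d}\,d_\theta(d_\theta-1).$$

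Expanding the products shows that $b^{-\ell}\mu K^\ell\mathbf 1$ is a weighted average of $z(S)$ over paths with $\ell$ vertices. Likewise $b^{-\ell}\operatorname{tr}K^\ell$ is an average of $z(S)$, with positive weights, over all cycles of length $\ell\ge3$. Therefore

$$\mu K^\ell\mathbf 1=b^\ell,\qquad \operatorname{tr}K^\ell\le b^\ell\quad(\ell\ge3).$$

The first identity shows that $b$ is the Perron eigenvalue of $K$. The remaining eigenvalues $\zeta_j$, counted with multiplicity, then satisfy $\sum_j\zeta_j^\ell\le0$ for all $\ell\ge3$. By Dirichlet's approximation theorem, some $\ell\ge3$ has $\operatorname{Re}\zeta_j^\ell\ge|\zeta_j|^\ell/2$ for all $j$. So every $\zeta_j$ is zero, and $z(S)=1$ for every cycle.

By (A3), $z(S)$ is an average, with positive weights, of its values on the shapes obtained by attaching one vertex to a given leg. All these values are at most $1$. Induction therefore gives $z(S)=1$ for every unicyclic shape. Comparing with (A5), we find that a unicyclic pattern $H$ has

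$$\Phi_H=0\quad\text{a.s. on the event that $H$ has a state outside $B$}. \tag{A6}$$

**Step 3: proof of (1).** Let $(\varphi,\varphi_0)\in\mathbb R^B\times\mathbb R$ be orthogonal to the vectors of all positive stars and bare edges. Then $\varphi(\bar a)=-\varphi(a)$, and $\sum_j\varphi(\alpha_j)=-\varphi_0$ on positive stars. Averaging the second identity with weights $\pi_\theta\nu_\theta(\alpha)$ gives $\varphi_0=0$. It follows that

$$K\varphi(a)=-\varphi(\bar a)=\varphi(a).$$

The only non-zero eigenvalue of $K$ is simple and has a nonnegative eigenvector. Since $\varphi$ is odd under conjugation, $\varphi=0$.

These vectors therefore generate a subgroup of finite index in $\mathbb Z^B\times\mathbb Z$. There are finitely many possibilities for $B$ and for the set of positive stars. Take $m$ to be a common multiple of all the finite indices that can arise from them.

**Step 4: proof of (2).** Apply (1) to $y=\mathrm{vec}(H)$, and let $mH$ denote $m$ disjoint copies of $H$. Lemma A1 holds simultaneously for the countably many choices of $F,F'$, so

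$$\mathbb E[\Phi_{mH}\mid\mathcal F]\,\Phi_F=\Phi_{F'}>0 .$$

On the other hand $\Phi_{mH}\le\Phi_H^m$. By Step 1 and (A6), $\Phi_H$ vanishes on the $\mathcal F$-measurable event that $H$ has a state outside $B$. So almost surely this event does not occur when the legs of $H$ lie in $B$. ∎

### 3. Confinement of the other states

We use the sparsity of small sets. For each $\delta>0$ there is $\varepsilon_0>0$ such that, w.h.p., every set of $n\le\varepsilon_0N$ vertices spans at most $(1+\delta)n$ edges. Indeed, the expected number of exceptions of size $n$ is at most $(\mathrm{const}\cdot(n/N)^\delta)^n$.

**Lemma A3.** *There is an integer $c=c(q,\Delta)$ such that, w.h.p., every vertex with a state outside $B$ is within distance $24ck$ of a marked vertex.*

*Proof.* Define a graph $W$. Its vertices are the marked vertices and those with a state outside $B$. Its edges are the unmarked edges with states outside $B$. Then $|W|=o(N)$. At an unmarked vertex, every port that is not on an edge of $W$ has its state in $B$. By Lemma A2(2), a component of $W$ without marked vertices is neither a tree nor unicyclic.

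Put $L=3q^2$. We claim that $W$ has no path with $L$ unmarked inner vertices such that, apart from the path, only unmarked trees hang from these vertices. Otherwise, among the edges numbered $0,3,\dots,L$ along the path, two carry the same state in the same direction. Take the segment between them, with its hanging trees, and join its two ends. This gives a unicyclic pattern with legs in $B$ and a state outside $B$, contrary to Lemma A2(2).

Let $W_1$ be a component with $\rho$ marked vertices. Repeatedly delete its unmarked vertices of degree at most one. A non-empty core remains, and by the claim the deleted trees have depth at most $L$.

Let $n_3$ count the core vertices of degree at least three in the core. The core is not an unmarked cycle. By the claim, each core vertex is thus within distance $L$ of a marked vertex or of one of these $n_3$ vertices. Hence $|W_1|\le c(n_3+\rho)$ for some integer $c=c(q,\Delta)$.

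The deletions preserve the number of edges minus the number of vertices, so

$$|E(W_1)|-|W_1|\ \ge\ \frac{n_3}2-\rho\ \ge\ \frac{|W_1|}{2c}-\frac{3\rho}2 .$$

Sparsity with $\delta=1/(4c)$ now gives $|W_1|\le6c\rho$. Thus $\rho\ge1$, and $|W_1|\le24ck$ because $\rho\le4k$. ∎

### 4. Removing the defects

Fix $C=48cm$. For a switching $\xi$, let $V(\xi)$ be the set of vertices within distance $C$ of the endpoints of its two edges.

For a $2m$-sample, let $V$ be the union of these sets. Let $y_V$ list the number of ports leading out of $V$ in each state of $\sigma$, together with $|V|$.

**Lemma A4.** *W.h.p. the following holds for a $2m$-sample. If every entry of $y_V$ is divisible by $m$, then $\mathrm{sol}(G)$ and $\mathrm{sol}(G')$ agree at all vertices outside $V$.*

*Proof.* Suppose that this fails with probability bounded away from zero, and pass to a convergent subsequence as above.

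W.h.p. $V$ spans $2k=4m$ trees, one around each marked edge. Once the marks are forgotten, they form a copy of a forest shape $S$ in the $0$-sample $G$. By Lemma A3, all states outside $V$ lie in $B$, and hence so do the states leading out of $V$. A disagreement outside $V$ then shows that $B$ contains a state $(a,a')$ with $a\ne a'$. This state occupies a positive fraction of the ports.

Lemma A2(1) gives $F,F'$ with

$$y_V+\mathrm{vec}(F)=\mathrm{vec}(F').$$

There are finitely many possibilities for $S$, its leg states, $B$ and the positive stars. Along a further subsequence, we may therefore fix all of them, and with them $F$ and $F'$, on a failure event of probability bounded away from zero. We may also assume that $X_F\ge\eta\,w(F)$ on this event, for some fixed $\eta>0$.

Choose a copy carrying $F$ far from $V$, and replace $S\cup F$ by $F'$, matching the leg states. All marked edges have now been removed. So $\sigma$ on the remainder, together with the states of $F'$, satisfies every constraint of the new network. Its two coordinates are distinct solutions.

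Given $G$, each copy of $S$ arises from the marks with probability $O(N^{-4m})=O(1/w(S))$. Hence, in the $0$-sample, the expected number of copies of $S\cup F$ whose replacement has at least two solutions is at least a constant times $w(S)w(F)$. This contradicts (A2). ∎

### 5. A switching has only local effects

Call a switching $\xi$ *local* for a network if there is exactly one solution both before and after performing it, and the two solutions agree at all vertices outside $V(\xi)$.

We use the following case of the product Ramsey theorem [14]. For every $r$ and every finite number of colours, there is an $n$ with this property: for any colouring of the $r$-tuples of two-element subsets of $[n]$, there are three-element sets $I_1,\dots,I_r$ such that all tuples whose $l$-th entry is contained in $I_l$, for every $l$, have the same colour.

**Lemma A5.** *A random switching is local w.h.p.*

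*Proof.* Suppose that it is non-local with probability at least $3\varepsilon$ along a subsequence.

The *record* of $\xi$ in a uniquely solvable network consists of $|V(\xi)|$ and the list of states on the ports leading out of $V(\xi)$, in a fixed order. Records lie in a finite set $\Omega$ that depends only on $q,\Delta,C$. Fix $r$ with $\varepsilon r\ge m|\Omega|^4$.

**Step 1: many non-local switchings.** Perform $r$ independent random switchings $\xi_1,\dots,\xi_r$ on $G$. Call $l$ *active* if $\xi_l$ is non-local for the resulting network. Each index is active with probability at least $3\varepsilon-o(1)$. So for large $N$, at least $\varepsilon r$ indices are active with probability at least $\varepsilon$.

Now take an array $(\xi_{l,j})_{l\le r,\,j\le n}$ of independent random switchings, where $n$ is a large constant. For $J\in[n]^r$, let $G^J$ be the result of performing $\xi_{1,J_1},\dots,\xi_{r,J_r}$. Apply Jensen's inequality once for each row of the array and once for $G$. It shows that, with probability at least $\varepsilon^{n^r}$, *every* $J$ has at least $\varepsilon r$ active indices.

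This bound does not depend on $N$. We can therefore choose an outcome on which the following high-probability events hold as well:

- The sets $V(\xi_{l,j})$ are disjoint and mutually non-adjacent.
- Performing any subset of the switchings gives a simple network with exactly one solution.
- The conclusion of Lemma A4 holds for $(G^J,G^{J'})$ whenever $J$ and $J'$ differ in exactly $m$ places.

For the last event, note that $G^{J'}$ is obtained from $G^J$ by $2m$ switchings of the array. Together with $G^J$, they form a $2m$-sample up to $o(1)$ in total variation.

**Step 2: Ramsey's theorem.** Colour a tuple of pairs $(P_1,\dots,P_r)$ by the records of $\xi_{l,j}$ in $G^J$, for all $l$, all $j\in P_l$ and all $J\in\prod_lP_l$. In this list, the elements of each pair are identified only as "smaller" and "larger". The number of colours does not depend on $n$, so for large $n$ we obtain homogeneous sets $I_l$. Rename each of them $\{1,2,3\}$, preserving order.

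For $j\in\{1,2\}$ and $J\in\{1,2\}^r$, the record of $\xi_{l,j}$ in $G^J$ now depends only on $(l,j,J_l)$. Indeed, for $l'\ne l$, replacing $P_{l'}=\{1,2\}$ by $\{2,3\}$ changes its smaller element from $1$ to $2$ and leaves the colour unchanged.

**Step 3: cancellation.** Each $l$ thus has a signature in $\Omega^4$, indexed by $(j,J_l)\in\{1,2\}^2$. Take $J=(1,\dots,1)$. By the choice of $r$, some $m$ of its active indices have the same signature. Let $J'$ equal $2$ at these indices and $1$ elsewhere.

Each of the $m$ indices makes the same contribution to the vector $y_V$ of the pair $(G^J,G^{J'})$. So $y_V$ is divisible by $m$. By Lemma A4 the two solutions agree outside $V$, and hence also on the ports leading out of $V$.

Pick one of these indices $l$. Use $\mathrm{sol}(G^{J'})$ on $V(\xi_{l,1})$ and $\mathrm{sol}(G^J)$ elsewhere. This is a solution of $G^J$ with $\xi_{l,1}$ undone, so it is the only one. Hence $\xi_{l,1}$ is local for $G^J$, although $l$ is active. This is a contradiction. ∎

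### 6. Proof of Proposition A

Take $k=0$, so that the states of $\sigma$ are diagonal and can be identified with $\Sigma$. Let $S$ be a tree shape that is the full ball of radius $C+1$ around an oriented edge. Consider a copy of two disjoint such balls. Switch each leg of the first ball with the corresponding leg of the second, one leg at a time.

Each intermediate network arises by replacing the two balls with the same shape, with its legs renumbered. A pair of corresponding legs determines the copy. So by (A1) and Lemma A5, the expected number of copies for which some step is non-local is $o(N^2)$.

For all other copies, the states on the two central edges never change. The final network is isomorphic to $G$, by exchanging the two balls. By uniqueness, the two central states were equal. Hence $\Phi_H\Phi_{H'}=0$ almost surely whenever $H$ and $H'$ have shape $S$ and different central states.

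Fix a realization of $\Phi$ with all the almost sure properties above, and set

$$A'_\theta=\{\alpha:\nu_\theta(\alpha)>0\}.$$

By (A4), the $A'$-solutions of a finite tree shape are exactly its patterns with $\Phi_H>0$. There is at least one, because their weights sum to $1$. By compactness, every tree has an $A'$-solution. By the previous paragraph, the state of each edge in such a solution is determined by the ball of radius $C+1$ around it. So $A'$ is rigid. ∎

## Appendix B: Transfer matrices and proof of Theorem 1

### 1. Branches

A *branch* $\beta$ is a typed tree with a single leg, attached to its root. Its first $r$ *generations* consist of the vertices at distance less than $r$ from the root, with their types and the numbers of their ports towards the leg. Joining two branches by their legs gives a tree $(\beta,\beta')$.

For a given rule, let $u_\beta(a)$ count the solutions of $\beta$ with state $a$ on the leg. The number of solutions of $(\beta,\beta')$ is then

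$$\langle u_\beta,u_{\beta'}\rangle:=\sum_a u_\beta(a)\,u_{\beta'}(\bar a).$$

Take a vertex with two free ports $i,j$ and with branches on all its other ports. Its *transfer matrix* $M(a,a')$ counts the solutions with $a$ on $i$ and $\bar a'$ on $j$. Attaching $\beta$ at $j$ gives a branch with vector $Mu_\beta$.

Let $U_r$ be the real span of the differences $u_\beta-u_{\beta'}$, over branches with the same first $r$ generations. Changing the sub-branches of the root one at a time gives

$$U_{r+1}=\sum_M M\,U_r\ \subseteq\ U_r. \tag{B1}$$

We use these definitions first with finite branches only, and then with all branches.

### 2. A rigid sub-rule in the ER ensemble

Each finite tree or unicyclic network occurs as a connected component with probability bounded away from zero [15]. The number of solutions is multiplicative over components. So an unambiguous rule has exactly one solution on each such network. For finite branches this gives

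$$\langle u_\beta,u_{\beta'}\rangle=1,\qquad \operatorname{tr}(M_1\cdots M_\ell)=1\quad(\ell\ge3).$$

Any product $P$ of transfer matrices has $\operatorname{tr}P^n=1$ for all $n\ge3$. Its spectrum is therefore $1,0,\dots,0$.

The first identity shows that $U_0$ has codimension one in the span of the $u_\beta$. The matrix $P$ acts as the identity on the quotient, so it is nilpotent on $U_0$.

Levitzki's theorem [16] states that, in a semigroup of nilpotent operators on an $n$-dimensional space, every product of $n$ elements is zero. With (B1) it gives $U_q=0$. So on finite trees, the state of an edge depends only on the first $q$ generations on either side.

Let $A'_\theta$ consist of the tuples that occur in the solution of some finite tree. Any finite part of a tree can be completed to a finite tree by attaching leaves. By compactness, every tree has an $A'$-solution.

Now restrict any $A'$-solution to the ball of radius $q$ around an edge. Each leg state occurs in the solution of a finite tree, so each leg can be closed by a finite branch with a compatible solution. The result is the unique solution of a finite tree. Its central state is therefore determined by the ball, and $A'$ is rigid.

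### 3. The range is at most $\kappa$

In both ensembles we now have a rigid sub-rule. Discard the tuples that occur in the solution of no tree. Define $u_\beta$ and $U_r$ with this sub-rule, using all branches, finite or infinite. Let $f(\beta,\beta')$ be the state on the leg of $\beta$ in the solution of $(\beta,\beta')$.

If $u_\beta(a)>0$, then $a$ occurs in the solution of some tree, so $u_{\beta'}(\bar a)>0$ for some $\beta'$. Uniqueness on $(\beta,\beta')$ gives $u_\beta(a)=1$ and $a=f(\beta,\beta')$. Thus $u_\beta$ is the indicator of the set of values of $f(\beta,\cdot)$. By rigidity, $U_r=0$ for some $r$.

We finish with a descending chain of subspaces, in the spirit of [7]. Since $\langle u_\beta,u_{\beta'}\rangle=1$ for all branches, the bilinear form vanishes on $U_0\times U_0$. If $u\in U_0$ satisfies $u(a)=u(\bar a)$ for all $a$, then

$$\sum_au(a)^2=\langle u,u\rangle=0 .$$

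So an element of $U_0$ is determined by its $\kappa$ differences $u(a)-u(\bar a)$, and $\dim U_0\le\kappa$.

By (B1), the chain $U_0\supseteq U_1\supseteq\cdots$ is constant from the first time two consecutive terms agree. It reaches zero, so it decreases strictly until then. Hence $U_\kappa=0$.

Consider a vertex of a tree, with branches $\beta_1,\dots,\beta_d$ attached to its ports. Its tuple is the only allowed $\alpha$ with $u_{\beta_j}(\bar\alpha_j)=1$ for all $j$. It is therefore determined by the ball of radius $\kappa$.

By symmetry and uniqueness, $f(\beta,\beta)$ is self-conjugate. So $q_0\ge1$ and $\kappa\le(q-1)/2$.

Finally, take any connected network. The unique solution on its universal cover is invariant under deck transformations, so it descends to the network. Conversely, every solution on the network lifts to the cover. The sub-rule thus has exactly one solution on every network, given by the same local function. This proves Theorem 1. ∎

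## Appendix C: Proof of Theorem 2

### 1. A rule with $3T+1$ states

Use the states $(t,<)$, $(t,=)$ and $(t,>)$ for $0\le t\le T-1$, and one further state $\infty$. Conjugation exchanges $<$ and $>$, so $\kappa=T$ and $q_0=T+1$. On the port of $i$ towards $j$, the states have the following meanings.

| State | Meaning | Condition checked at $i$ |
|---|---|---|
| $(t,<)$ | $t=\tau_i<\tau_j$ | $g_i=t$ |
| $(t,=)$ | $t=\tau_i=\tau_j$ | $g_i=t$ |
| $(t,>)$ | $\tau_i>\tau_j=t$ | $g_i>t$ |
| $\infty$ | $\tau_i,\tau_j\ge T$ | $g_i\ge T$ |

Here $g_i=0$ if $i$ is a seed. Otherwise $g_i$ is the minimum of $T+1$ and of the numbers $t+s_{ji}$ over the ports in a state $(t,>)$. A tuple is allowed when the conditions in the last column hold at all ports.

The true infection times give a solution, with $g_i=\tau_i$. Conversely, in any solution the checks at the two ends of an edge force its state to describe $(g_i,g_j)$ correctly. A neighbour $j$ that is omitted from the minimum has $g_j\ge\min(g_i,T)$, so $g_j+s_{ji}\ge g_i$. Hence $g$ satisfies (2), whose solution is unique.

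### 2. The lower bound

Take a rule that encodes the SI model, and pass to the sub-rule of Appendix B.3. Both the decoded value and $\tau_i$ are functions of a bounded ball. Every finite ball of a tree occurs in the random network w.h.p. So the decoding is correct on every tree.

Fix a degree $d\ge2$ of the ensemble, and consider only $d$-regular trees with all delays equal to $1$. Placing one seed at distance $T$ from $i$, in an otherwise seedless tree, changes $\tau_i$ from $T+1$ to $T$. Theorem 1 then gives $\kappa\ge T$.

To bound $q_0$, define the *time* of a branch as the distance from its root to its nearest seed, capped at $T+1$. Define its *colour* as the self-conjugate state $f(\beta,\beta)$. Uniqueness on trees has the following consequence.

> (∗) If a branch of a tree carries the state $a$ on its leg, then replacing it by any branch of colour $a$ leaves the solution unchanged on the rest of the tree.

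Let $\beta,\beta'$ have the same colour $a$ and times $t,t'$. Apply (∗) to one half of $(\beta',\beta')$. This shows that $f(\beta,\beta')=a$. It also shows that the root of $\beta'$ keeps the infection time $t'$, so $t'\le t+1$. The times occurring in one colour therefore differ by at most one.

Let $0\le t\le T$, and suppose that no colour has smallest time $t$. Then $t\ge1$, and every colour containing time $t$ has smallest time $t-1$. We claim that there are at least two such colours.

Suppose instead that there is only one, $a$. Choose branches $\beta^-$ and $\beta^+$ of colour $a$, with times $t-1$ and $t$. Take a non-seed vertex $i$, attach $\beta^-$ to two of its ports, and attach seedless branches to the others. Then $\tau_i=t$.

Removing either copy of $\beta^-$ leaves a branch of time $t$, which must have colour $a$. So both of these edges carry the state $a$. By (∗), we can replace the two copies of $\beta^-$ by $\beta^+$, one after the other, without changing the tuple at $i$. But now $\tau_i=t+1$. This contradicts the decoding and proves the claim.

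Order the colours arbitrarily. Send $t\in\{0,\dots,T\}$ to the first colour with smallest time $t$ if there is one, and otherwise to the second colour with smallest time $t-1$. This map is injective, so $q_0\ge T+1$. Hence $q=q_0+2\kappa\ge3T+1$. ∎
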